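\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\ab}{\operatorname{ab}}
\newcommand{\PD}{\mathrm{(P}_D\mathrm{)}}
\newcommand{\Z}{\mathbb{Z}}

\title{On the undecidability of rules for removing transitivity constraints in the clique partitioning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this study, we ask how far one can go in removing transitivity constraints from the standard formulation of the clique partitioning problem by inspecting edge weights.
We consider rules that do not use an ordering of the vertices, and call a rule exact if it preserves the optimal solutions of every instance.
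Among exact rules that read only the two weights on the left-hand side of a constraint, a recent rule of Sukegawa is the best possible.
Sukegawa proposed reading the third weight as well.
We prove that exactness then becomes undecidable, even for rules given by finitely many strict homogeneous linear inequalities, combined by ``and'' and ``or''.
Consequently, the smallest counterexample to such a rule has no computable size bound, and no computable list of exact rules of this form subsumes all the others.
\end{abstract}

\section{Introduction}\label{intro}

\subsection{Clique partitioning problem}

An instance of the clique partitioning problem (\texttt{CPP}) is a complete graph $(V,E)$ with weights $w:E\to\mathbb{R}$.
A \emph{clique partitioning} is the set of edges lying within the parts of some partition of $V$, and we seek one of maximum weight.
Correlation clustering and modularity maximization are special cases.
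The standard formulation, due to Gr\"otschel and Wakabayashi~\cite{GW}, is
\begin{align*}
\begin{array}{llll}
\text{(P)}: &\text{max.} &\displaystyle\sum_{\{i,j\}\in E} w_{ij}x_{ij}\\[3ex]
&\text{s. t.} &x_{ij}+x_{jk}\le 1+x_{ik} &(i,j,k\in V\text{ distinct})\\
& &x_{ij}\in\{0,1\} &(\{i,j\}\in E).
\end{array}
\end{align*}
Its main drawback is its size: there are $3\binom{|V|}{3}$ inequalities, known as transitivity constraints.

We identify a $0$--$1$ vector with the set $F$ of edges on which it equals $1$.
The \emph{disagreement} $\dis(F)$ is the sum of $|w_e|$ over the positive edges outside $F$ and the negative edges in $F$.
Since $w(F)+\dis(F)$ does not depend on $F$, maximizing weight is the same as minimizing disagreement.

\subsection{Motivation}

Many transitivity constraints can be discarded in advance.
Following work of Dinh and Thai~\cite{DT} on modularity, Miyauchi and Sukegawa~\cite{MS} showed that those with $w_{ij}<0$ and $w_{jk}<0$ are unnecessary.
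Miyauchi et al.~\cite{MSS} gave a refinement that uses postprocessing, and Koshimura et al.~\cite{KWSY} gave one that uses an ordering of the vertices.
Recently, Sukegawa~\cite{Suk} proved that all constraints with $w_{ij}+w_{jk}<0$ can be removed without affecting the optimal solution set.
The resulting formulation is called (FRP).

None of these conditions compares the two left-hand side weights with the right-hand side weight $w_{ik}$.
Sukegawa~\cite{Suk} asked whether a stronger condition exists, and suggested bringing in this third weight.
On the basis of experiments, that paper proposes removing the constraints with $w_{ij}+w_{jk}-w_{ik}<0$.
One would like to complete this line of research by determining all valid conditions of this kind, or at least the strongest ones.
Failing that, one would like to know how many vertices an experiment must reach before its outcome is conclusive.

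Counterexamples in this area need not be obvious.
Cao and Xu~\cite{CX} recently answered an open question with a graph on $31$ vertices.
In our terms, their graph shows that, for weights in $\{-1,1\}$, it is not enough to keep the constraints with $(w_{ij},w_{jk},w_{ik})=(1,1,-1)$.

\subsection{Our contribution}

A \emph{rule} is a set $D\subseteq\mathbb{R}^3$ that is invariant under exchanging the first two coordinates.
Let $\PD$ be obtained from (P) by removing $x_{ij}+x_{jk}\le 1+x_{ik}$ whenever $(w_{ij},w_{jk},w_{ik})\in D$.
We call $D$ \emph{exact} if $\PD$ and (P) have the same optimal solutions on every instance.
An instance on which they do not is a \emph{counterexample}.

A rule is \emph{conic} if it is given as a finite union of sets, each defined by finitely many strict homogeneous linear inequalities with rational coefficients.
The rule of~\cite{MS}, the rule
\[
D_{\mathrm{FRP}}=\{(a,b,c)\mid a+b<0\},
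\]
and the proposed rule $\{(a,b,c)\mid a+b-c<0\}$ are all conic.

Given the theorem of~\cite{Suk}, an elementary example settles the case of two weights.
It also shows that a new exact conic rule is either weaker than $D_{\mathrm{FRP}}$ or incomparable with it.

\begin{proposition}\label{prop1}
A rule that does not depend on the third coordinate is exact if and only if it is contained in $D_{\mathrm{FRP}}$.
No conic rule properly containing $D_{\mathrm{FRP}}$ is exact.
\end{proposition}

Our main result is that, with three weights, no effective characterization exists.
We cannot even separate exact rules from rules that err by a prescribed factor.

\begin{theorem}\label{thm1}
Fix an integer $C\ge1$.
No algorithm, given a conic rule $D$ that satisfies one of the following, decides which one holds.
\begin{itemize}
\item[(a)] The rule $D$ is exact.
\item[(b)] On some instance with integer weights, $\PD$ has a feasible solution $F$ such that every clique partitioning has disagreement greater than $C\cdot\dis(F)$.
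\end{itemize}
Moreover, the set of exact conic rules is not recursively enumerable.
\end{theorem}

This limits both experiments and proofs.

\begin{corollary}\label{cor1}
\begin{itemize}
\item[(i)] No computable function of a non-exact conic rule bounds the number of vertices of its smallest counterexample.
\item[(ii)] If an algorithm outputs a finite or infinite list of exact conic rules, then some exact conic rule is contained in none of them.
\end{itemize}
\end{corollary}

These statements concern the class of conic rules as a whole, on instances with unrestricted weights.
They do not decide the particular rule proposed in~\cite{Suk}.

The proof is a reduction from the word problem for groups.
The difficulty is that a counterexample may be an arbitrary weighted graph, whereas a conic rule sees only ratios of three weights.
We first find a sign condition on the rule that forces a triangular grid to appear in every counterexample.
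We then use the ratios to carry out a group computation on this grid.

Attaching a group to a grid labeling through relations on $4$-cycles is an idea used by Gao et al.~\cite{GJKS} and Chandgotia et al.~\cite{CGHO}, who derive undecidability results for graph homomorphisms.
We combine it with a construction of Mihailova~\cite{Mih}.
In a different setting, Larrauri~\cite{Lar} proved that it is undecidable whether certain standard relaxations solve a given promise constraint satisfaction problem.
We are not aware of an earlier undecidability result for formulations of the \texttt{CPP}.

Section~\ref{pre} proves Proposition~\ref{prop1} and introduces the grid and the groups.
Section~\ref{proof} proves Theorem~\ref{thm1} and Corollary~\ref{cor1}, and Section~\ref{conc} discusses what remains open.

\section{Preliminaries}\label{pre}

A \emph{wedge} of $F\subseteq E$ is a triple $(i,j,k)$ of distinct vertices with $\{i,j\},\{j,k\}\in F$ and $\{i,k\}\notin F$.
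Its \emph{ends} are $i$ and $k$, and its \emph{weight triple} is $(w_{ij},w_{jk},w_{ik})$.
Thus $F$ is feasible for $\PD$ if and only if the weight triples of all its wedges lie in $D$.

Since $\PD$ relaxes (P), an instance is a counterexample if and only if some optimal solution of $\PD$ has a wedge.
Equivalently, some feasible solution with a wedge weighs at least as much as every clique partitioning.
In particular, a rule contained in an exact rule is exact.

\begin{proof}[Proof of Proposition~\ref{prop1}]
Rules contained in $D_{\mathrm{FRP}}$ are exact by~\cite[Theorem~1]{Suk}.
Suppose that $D$ does not depend on the third coordinate and contains $(a,b,c)$ with $a+b\ge0$.
On four vertices $i,j,j',k$, set
\[
w_{ij}=w_{j'k}=a,\qquad w_{ij'}=w_{jk}=b,\qquad w_{jj'}=M,\qquad w_{ik}=-M.
\]
The set $E\setminus\{\{i,k\}\}$ is feasible, has a wedge, and weighs $M+2(a+b)$.
For large $M$, an optimal clique partitioning joins $j,j'$ and separates $i,k$, so it weighs at most $M+a+b$.
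Hence $D$ is not exact.

Now let $D$ be conic and properly contain $D_{\mathrm{FRP}}$.
Being open, it contains some $(a,b,c)$ with $a+b>0$.
In the instance above, reset $w_{ik}=c$ and replace $i$ by $\nu$ copies.
Add a vertex $i'$ with $w_{i'j}=w_{i'j'}=-|a|-|b|-1$ and $w_{i'k}=-M$.
Let $I$ consist of $i'$ and the copies of $i$, give weight $M$ to the edges inside $I$, and put $J=\{j,j'\}$.
The set $F$ of all edges except those between $I$ and $k$ is feasible.

Choose $\nu$ so that the edges between $I$ and $J$ have positive total weight, as do those between $J$ and $k$.
For large $M$, an optimal clique partitioning splits neither $I$ nor $J$, and separates $I$ from $k$.
It is therefore obtained from $F$ by deleting one or both of these two edge sets, and weighs less than $F$.
\end{proof}

\subsection{Checkerboards}

Let $n\ge4$ be even, and consider the pairs of elements of $\{0,1,\dots,n\}$.
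We call $\{i,i+1\}$ \emph{link} $i$.
A \emph{cell} is a pair that is neither a link nor $\{0,n\}$.
A cell $\{k,l\}$ is \emph{even} or \emph{odd} according to the parity of its \emph{difference} $|k-l|$.

The \emph{checkerboard} $F_n$ consists of all links and all even cells.
Weights on $\{0,\dots,n\}$ are \emph{proper} if they are positive on links and odd cells, and negative on even cells and on $\{0,n\}$.

The \emph{cell graph} has the cells as its vertices, and joins $\{i,k\}$ to $\{i+1,k\}$ whenever both are cells.
One of these two cells, say $u$, is even, and the other, $v$, is odd.
We call $(u,v)$ a \emph{step across link $i$}.
Distances between cells are measured in this graph.

The \emph{border cells} are
\begin{align}\label{border}
\{0,2\},\{0,4\},\dots,\{0,n-2\},\ \{2,n\},\{4,n\},\dots,\{n-2,n\}.
\end{align}
Consecutive cells in this list are at distance at most $4$.
For the middle pair, use the path $\{0,n-2\},\{0,n-1\},\{1,n-1\},\{1,n\},\{2,n\}$.

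\begin{observation}\label{obs1}
Up to exchanging the first two entries, the weight triples of the wedges of $F_n$ are
\begin{itemize}
\item $(w_{i,i+1},w(u),w(v))$ for each step $(u,v)$ across each link $i$, and
\item $(w_{0j},w_{jn},w_{0n})$ for $j=2,4,\dots,n-2$.
\end{itemize}
\end{observation}
\begin{proof}
The pairs outside $F_n$ are the odd cells and $\{0,n\}$.
A common neighbor of the two vertices of an odd cell differs in parity from one of them, so it is joined to that one by a link and to the other by an even cell.
A common neighbor of $0$ and $n$ cannot be odd, since it would equal both $1$ and $n-1$.
Conversely, each listed triple comes from a wedge.
\end{proof}

\begin{observation}\label{obs2}
Assign an element $\phi(u,v)$ of a group to each step.
Suppose that
\[
\phi(u,v)\,\phi(u',v)^{-1}\phi(u',v')\,\phi(u,v')^{-1}=1
\]
for every $4$-cycle $u,v,u',v'$ of the cell graph with $u$ even.
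Then there is a function $g$ on the cells with $g(\{0,2\})=1$ and $g(v)=g(u)\phi(u,v)$ for every step.
\end{observation}
\begin{proof}
The cells of difference $2$ or $3$ induce the path $\{0,2\},\{0,3\},\{1,3\},\dots,\{n-2,n\}$, along which we define $g$ first.
We continue in order of increasing difference.
A cell $\{k,l\}$ with $l-k\ge4$ has two neighbors of smaller difference, $\{k+1,l\}$ and $\{k,l-1\}$.
They prescribe the same value, by the relation on the $4$-cycle through $\{k+1,l-1\}$.
\end{proof}

\subsection{Groups}

Let $\mathbb{F}$ be the free group on a set $S$ of three letters.
Put $G=\mathbb{F}\times\mathbb{F}$ and $\Sigma=S\times S\subseteq G$.
Let $\ab:G\to\Z^6$ be the homomorphism that records the exponent sum of each letter in each component.
It is injective on $\Sigma$.

A \emph{move} is an element $\sigma\tau^{-1}$ with $\sigma,\tau\in\Sigma$.
The identity is a move, and so is the inverse of a move.
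The moves generate $\mathbb{F}_0\times\mathbb{F}_0$, where $\mathbb{F}_0=\langle st^{-1}\mid s,t\in S\rangle$ is free of rank two.
We use standard facts on free groups, for which see~\cite{LS}.

\begin{observation}\label{obs3}
\begin{itemize}
\item[(G1)] A product of two moves on which $\ab$ vanishes equals $1$.
In particular, a move is determined by its image under $\ab$.
\item[(G2)] There is a normal subgroup $N$ of $\mathbb{F}_0$, free of infinite rank, such that $\ab$ vanishes on $N\times N$ and the only product of at most six moves in $N\times N$ is $1$.
\end{itemize}
\end{observation}
\begin{proof}
If $s_1s_2^{-1}s_3s_4^{-1}$ has zero exponent sums, then $(s_1,s_3)$ is $(s_2,s_4)$ or $(s_4,s_2)$.
In both cases the word cancels, which gives (G1).

Free groups are residually finite.
Hence $\mathbb{F}_0$ has a normal subgroup $N_0$ of finite index that contains no nonidentity product of six elements of the form $st^{-1}$.
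The group $N_0$ is free and nonabelian, so its commutator subgroup $N$ is free of infinite rank.
This subgroup satisfies (G2).
\end{proof}

By the theorem of Novikov and Boone~\cite{Nov,Boo}, there is a finitely presented group $\Gamma=\langle\mathcal{A}\mid R\rangle$ such that no algorithm decides whether a given word $\omega$ over $\mathcal{A}^{\pm1}$ equals $1$ in $\Gamma$.
We fix $\Gamma$, $N$, and an embedding of the free group on $\mathcal{A}$ in $N$, and regard words over $\mathcal{A}^{\pm1}$ as elements of $N$.

Following Mihailova~\cite{Mih}, let $H\le N\times N$ be generated by the pairs $(\alpha,\alpha)$ for $\alpha\in\mathcal{A}$ and $(1,r)$ for $r\in R$.
Then
\begin{align}\label{mih}
(1,\omega)\in H\quad\Longleftrightarrow\quad\omega=1\text{ in }\Gamma.
\end{align}
Indeed, the two components of any element of $H$ are equal in $\Gamma$.
Conversely, conjugating $(1,r)$ by diagonal pairs shows that $H$ contains $(1,r')$ for every conjugate $r'$ of a relator in the free group on $\mathcal{A}$.

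\section{Proof of Theorem~\ref{thm1}}\label{proof}

\subsection{Strategy}

We establish the following reduction.

\begin{proposition}\label{prop2}
From a word $\omega$ one can compute a conic rule $D$ that satisfies (a) if $\omega\ne1$ in $\Gamma$, and satisfies (b) if $\omega=1$ in $\Gamma$.
\end{proposition}

The first assertion of Theorem~\ref{thm1} is then immediate.
The words equal to $1$ in $\Gamma$ are recursively enumerable, so the remaining words are not.
This gives the second assertion.

To deduce Corollary~\ref{cor1}, note that the satisfiability of a Boolean combination of rational linear inequalities over the reals is decidable.
Hence we can decide whether a conic rule has a counterexample on a given number of vertices, and a bound as in (i) would make exactness decidable.
We can also decide whether one conic rule contains another.
A list violating (ii) would thus let us enumerate the exact conic rules, namely those contained in a listed rule.

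\subsection{Outline}

We first express the word problem as a question about walks.
A \emph{labeled graph} is a finite connected simple graph $Y$ with a move $\lambda(y,y')$ for each ordered pair of adjacent vertices, such that $\lambda(y',y)=\lambda(y,y')^{-1}$.
We also write $Y$ for its vertex set, and $d$ for its distance function.
Walks may stay at a vertex, and we set $\lambda(y,y)=1$.
The \emph{label} of a walk is the product of the moves along it.

\begin{claim}\label{cl1}
From $\omega$ one can compute a labeled graph $Y$ and vertices $p,q$ such that $\Delta=d(p,q)$ is the diameter of $Y$ and the following hold.
Here a walk is called \emph{long} if its ends are at distance at least $\Delta-2$.
\begin{itemize}
\item[(Y1)] There is $\beta:Y\to\Z^6$ with $\beta(p)=\beta(q)=0$ and $\ab\lambda(y,y')=\beta(y')-\beta(y)$ for adjacent $y,y'$.
\item[(Y2)] Every long walk has its label in $N\times N$.
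\item[(Y3)] If some long walk has label $1$, then $\omega=1$ in $\Gamma$.
If $\omega=1$ in $\Gamma$, then some walk from $p$ to $q$ has label $1$.
\end{itemize}
\end{claim}
\begin{proof}
See Section~\ref{pf1}.
\end{proof}

We now construct $D$.
Let $\kappa(y)=(2d(y,y'))_{y'\in Y}\in\Z^Y$.
This is twice the usual Fr\'echet embedding, so $\|\kappa(y)-\kappa(y')\|_\infty=2d(y,y')$.

The weights will encode vectors in $Z=\Z^6\times\Z^Y\times\Z$.
The first block serves for the group computation, the second records a position in $Y$, and the third forces the presence of a special link.
Define
\begin{align*}
L_0&=\ab(\Sigma)\times\{-1,0,1\}^Y\times\{0\},\\
L_1&=\ab(\Sigma)\times\{-1,0,1\}^Y\times\{-1,1\},\\
A&=\{(\beta(y),\kappa(y),\varepsilon)\mid y\in Y,\ \varepsilon\in\{0,1\}\}.
\end{align*}
Let $B$ be the set of pairs $\bigl((0,\theta,\varepsilon),(0,\theta',1-\varepsilon)\bigr)$ with
\[
\theta,\theta'\in\{0,\dots,2\Delta\}^Y,\qquad\|\theta-\theta'\|_\infty=2\Delta,\qquad\varepsilon\in\{0,1\}.
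\]
Note that $B$ is closed under reversing a pair.
Let $U$ be the finite set consisting of $0$, all vectors occurring in $L_0$, $L_1$, $A$ or a pair of $B$, and their negatives.

Assign distinct primes $\pi_t$ to the coordinates $t$ of $Z$, and put $\mu(z)=\prod_t\pi_t^{z_t}$.
This is an injective homomorphism from $Z$ to the positive rationals under multiplication.
Choose a rational $\rho>1$ such that $\mu(z)\notin(\rho^{-8},\rho^{8})$ for every nonzero sum $z$ of eight elements of $U$.
For positive numbers, write $\xi\approx\xi'$ if $1/\rho<\xi/\xi'<\rho$.
The choice of $\rho$ gives the following.
\begin{itemize}
\item[(R)] If at most eight numbers $\xi_t$ have product $1$, and $\xi_t\approx\mu(z_t)$ with $z_t\in U$, then $\sum_tz_t=0$.
\end{itemize}
Put $\Lambda=\rho\max_{z\in U}\mu(z)$ and $K=5C\Lambda^2$.
If $\xi\approx\mu(z)$ with $z\in U$, then $1/\Lambda<\xi<\Lambda$.

Let $D$ consist of the triples $(a,b,c)$ that satisfy one of the following, possibly after exchanging $a$ and $b$.
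\begin{itemize}
\item[(D1)] $a,c>0>b$; $c/|b|\approx\mu(\ell)$ for some $\ell\in L_0$; and $a>K\Lambda^7|b|$.
\item[(D2)] $a,c>0>b$; $c/|b|\approx\mu(\ell)$ for some $\ell\in L_1$; and $K|b|/a\approx\mu(z)$ for some $z\in A$.
\item[(D3)] $a,b,c<0$; and $Ka/c\approx\mu(z)$, $Kb/c\approx\mu(z')$ for some $(z,z')\in B$.
\end{itemize}
Clearing denominators shows that $D$ is a conic rule, and it is computable from $\omega$.
It satisfies the sign condition
\begin{align}\label{sign}
(a,b,c)\in D\quad\Longrightarrow\quad ab<0<c\ \text{ or }\ a,b,c<0.
\end{align}

\begin{claim}\label{cl2}
If a rule $D$ satisfies \eqref{sign} and is not exact, then some checkerboard $F_n$ is feasible for $\PD$ under some proper weights.
\end{claim}
\begin{proof}
See Section~\ref{pf2}.
\end{proof}

\begin{claim}\label{cl3}
For the rule $D$ constructed above, if some $F_n$ is feasible for $\PD$ under proper weights, then $\omega=1$ in $\Gamma$.
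\end{claim}
\begin{proof}
See Section~\ref{pf3}.
\end{proof}

By these two claims, $D$ is exact whenever $\omega\ne1$ in $\Gamma$.
For the other direction we need the following.

\begin{claim}\label{cl4}
If $\omega=1$ in $\Gamma$, then there are an even integer $i\ge4$ and, for $n=2i$, a function $h$ from the cells to $Z$ such that
\begin{itemize}
\item[(H1)] for each step $(u,v)$, the vector $h(v)-h(u)$ lies in $L_1$ if the step is across link $i$, and in $L_0$ otherwise;
\item[(H2)] $h(u)\in A$ for each even cell $u$ containing $i$ or $i+1$;
\item[(H3)] $(h(\{0,j\}),h(\{j,n\}))\in B$ for $j=2,4,\dots,n-2$.
\end{itemize}
\end{claim}
\begin{proof}
See Section~\ref{pf4}.
\end{proof}

Suppose that $\omega=1$ in $\Gamma$, and take $i,n,h$ as in Claim~\ref{cl4}.
Choose an integer $\nu>\sum_u\mu(h(u))$, where the sum runs over all cells, and put $M=K\Lambda^7\nu^2$.
Give weight $-\mu(h(u))$ to each even cell $u$ and weight $\mu(h(v))$ to each odd cell $v$.
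Give weight $K$ to link $i$, weight $M$ to all other links, and weight $-K$ to $\{0,n\}$.

By (H1), the steps across links other than $i$ give triples satisfying (D1).
By (H1) and (H2), those across link $i$ give triples satisfying (D2).
By (H3), the wedges with ends $0,n$ satisfy (D3).
Thus $F_n$ is feasible by Observation~\ref{obs1}.

Next, replace each of the vertices $0,i,i+1,n$ by $\nu$ copies.
Let $F$ contain the edges between copies of the same vertex, and give them weight $M$.
Every other edge inherits its weight from the corresponding original pair, and belongs to $F$ exactly when that pair is in $F_n$.
No wedge of $F$ contains two copies of one vertex, so $F$ is feasible for $\PD$.

Only copies of cells contribute to $\dis(F)$.
Four cells have $\nu^2$ copies, namely the border cells $\{0,i\},\{i,n\}$ and their neighbors $\{0,i+1\},\{i+1,n\}$.
Their weights are at most $\Lambda^2$ in absolute value, by (H1) and (H3).
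Every other cell has at most $\nu$ copies.
Hence
\[
\dis(F)\le4\Lambda^2\nu^2+\nu\sum_u\mu(h(u))<5\Lambda^2\nu^2=K\nu^2/C.
\]

A clique partitioning that omits an edge of weight $M$ has disagreement at least $M\ge K\nu^2$.
Any other one keeps $0,\dots,i$ and their copies together, and likewise $i+1,\dots,n$.
It either omits the $\nu^2$ copies of link $i$ or contains the $\nu^2$ copies of $\{0,n\}$, so its disagreement is again at least $K\nu^2$.
The weights are rational and $D$ is invariant under positive scaling, so (b) holds.
This proves Proposition~\ref{prop2}.

\subsection{Proof of the claims}

\subsubsection{Claim~\ref{cl1}}\label{pf1}

Write each of the given generators of $H$, and also $(1,\omega)$, as a product of at least three moves.
Start with a vertex $p_0$.
For each generator, attach at $p_0$ a new cycle whose moves spell that generator.
Attach also a path from $p_0$ to a new vertex $q_0$ that spells $(1,\omega)$.
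Let $d_0$ be the diameter of the graph so far.
Finally, attach at $p_0$ and at $q_0$ paths of length $d_0+3$, called \emph{tails}, all of whose moves are $1$.
Let $p$ and $q$ be their free ends.

We have $\Delta\ge2d_0+6$, whereas two vertices that do not lie in opposite tails are at distance at most $2d_0+3$.
Hence $\Delta$ is the diameter, and every long walk runs from one tail to the other.

Deleting stays and immediate reversals does not change the label of a walk.
It follows that the labels of closed walks at $p_0$ form $H$.
Likewise, the labels of walks from any given vertex of the tail of $p$ to any given vertex of the tail of $q$ form the coset $H(1,\omega)\subseteq N\times N$.
This gives (Y2) and, by \eqref{mih}, also (Y3).

For (Y1), let $\beta(y)$ be the image under $\ab$ of the label of any walk from $p$ to $y$.
Since $\ab$ vanishes on $N\times N$, this is well defined and $\beta(q)=0$.

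\subsubsection{Claim~\ref{cl2}}\label{pf2}

Take an instance and an optimal solution $F$ of $\PD$ that has a wedge.
Let $F^+$ be the set of positive edges in $F$.
Let $Q$ be the clique partitioning whose parts are the connected components of $(V,F^+)$.
Every edge in $F\setminus Q$ has nonpositive weight.

Suppose that every edge in $Q\setminus F$ has positive weight.
Since $w(Q)\le w(F)$, it follows that $Q\subseteq F$ and that all edges in $F\setminus Q$ have weight zero.
By \eqref{sign}, the two edges of a wedge of $F$ have nonzero weights, so both lie in $Q$.
The pair of its ends then lies in $Q\subseteq F$, a contradiction.

Hence some path in $F^+$ joins two vertices whose pair is outside $F$ and has nonpositive weight.
Take a shortest such path, and name its vertices $0,1,\dots,n$ in order.
Restrict $F$ to these vertices, which preserves feasibility, and call the edges of the path links.
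By minimality, every edge of $F$ other than a link has nonpositive weight, and every pair outside $F$ other than $\{0,n\}$ has positive weight.
Thus \eqref{sign} gives the following.
\begin{itemize}
\item[($*$)] A wedge with ends $0,n$ contains no link, and every other wedge contains exactly one link.
\end{itemize}

The first part of ($*$) shows that $\{0,n-1\},\{1,n\}\notin F$, so $n\ge3$.
No wedge contains two links, so all pairs $\{k,k+2\}$ lie in $F$.
By induction on $l-k$, every pair $\{k,l\}\ne\{0,n\}$ with $l-k\ge4$ even lies in $F$, as otherwise $(k,k+2,l)$ would violate ($*$).
Since $\{1,n\}\notin F$, we conclude that $n$ is even.

Suppose that $F$ contains an odd cell, and choose one, $\{k,l\}$ with $k<l$, of largest difference.
If $k\ge2$, then $(k-2,k,l)$ is a wedge violating ($*$).
If $l\le n-2$, then so is $(k,l,l+2)$.
Hence $\{k,l\}$ is $\{0,n-1\}$ or $\{1,n\}$, both of which we have excluded.
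Therefore $F=F_n$.

Links and odd cells are positive.
Every even cell, and the pair $\{0,n\}$, is nonpositive and occurs in a triple listed in Observation~\ref{obs1}.
By \eqref{sign} these weights are nonzero, so the weights are proper.

\subsubsection{Claim~\ref{cl3}}\label{pf3}

\paragraph{Decoding the weights.}
For each step $(u,v)$, the corresponding triple in Observation~\ref{obs1} satisfies (D1) or (D2).
Fix a vector $\ell(u,v)$ witnessing this, so that $w(v)/|w(u)|\approx\mu(\ell(u,v))$.
Let $\sigma(u,v)\in\Sigma$ be the element whose image under $\ab$ is the first block of $\ell(u,v)$.

By (R), the alternating sum of $\ell$ around each $4$-cycle is zero.
By (G1), the alternating product of $\sigma$ around it is then $1$.
Observation~\ref{obs2} provides functions $h=(h_1,h_2,h_3)$ into $Z$ and $g$ into $G$ with
\[
h(v)=h(u)+\ell(u,v),\qquad g(v)=g(u)\sigma(u,v),\qquad h(\{0,2\})=0,\qquad g(\{0,2\})=1.
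\]
Thus $h_1=\ab\circ g$.
If $u,u'$ are even cells at distance at most $2t$, then
\begin{align}\label{lip}
g(u)^{-1}g(u')\text{ is a product of $t$ moves,}\quad\text{and}\quad\|h_2(u)-h_2(u')\|_\infty\le2t.
\end{align}
Moreover, if $u,u'$ are at distance at most $6$, and $\xi>0$ and $z,z'\in U$, then
\begin{align}\label{ref}
\xi|w(u)|\approx\mu(z)\ \text{ and }\ \xi|w(u')|\approx\mu(z')\quad\Longrightarrow\quad h(u)-z=h(u')-z'.
\end{align}
This is (R) applied to $\xi|w(u)|$, the ratios of consecutive absolute weights along a shortest path from $u$ to $u'$, and $1/(\xi|w(u')|)$.

\paragraph{The border.}
The wedges with ends $0,n$ satisfy (D3).
Hence each border cell $u$ has a vector $z(u)$ with $K|w(u)|/|w_{0n}|\approx\mu(z(u))$, and $(z(\{0,j\}),z(\{j,n\}))\in B$.
Applying \eqref{ref} along the list \eqref{border}, we see that $h(u)-z(u)$ is the same for all border cells.

In particular, $h_1$ is constant on the border.
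By \eqref{lip} with $t=2$ and (G1), so is $g$.
We obtain
\begin{align}\label{bd}
g(\{0,j\})=g(\{j,n\})=1,\qquad\|h_2(\{0,j\})-h_2(\{j,n\})\|_\infty=2\Delta
\end{align}
for $j=2,4,\dots,n-2$.

We also have $h_3(\{0,2\})\ne h_3(\{2,n\})$.
Since the cell graph is connected, some step has $\ell(u,v)\in L_1$, and so satisfies (D2).
Say it is across link $i$.
Reversing the numbering of the vertices if necessary, which preserves \eqref{lip}--\eqref{bd}, we may assume that $i\le n-3$.

\paragraph{The steps across link $i$.}
For each $k$ such that $\{i,k\}$ and $\{i+1,k\}$ are both cells, let $u_k$ be the even one.
List these cells in order of $k$.
Cells $u_k$ and $u_{k+1}$ are at distance $2$.
If $i\le1$, the indices form an interval.
If $i\ge2$, they are $0,\dots,i-2$ and $i+3,\dots,n$, and the cells $u_{i-2}=\{i-2,i\}$ and $u_{i+3}=\{i+1,i+3\}$ are at distance $6$.

Put $a=w_{i,i+1}$.
Suppose that the step across link $i$ at a listed cell $u$ satisfies (D2), and let $u'$ be next to $u$ in the list.
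Then
\[
a<K\Lambda|w(u)|<K\Lambda^7|w(u')|.
\]
So the step at $u'$ fails (D1), and satisfies (D2).
Hence all steps across link $i$ satisfy (D2).

We can therefore choose $z_k=(\beta(y_k),\kappa(y_k),\varepsilon_k)\in A$ with $K|w(u_k)|/a\approx\mu(z_k)$.
By \eqref{ref}, $h(u_k)-z_k$ does not depend on $k$.
Consequently, for all indices $k,l$ in the list,
\begin{align}\label{state}
2d(y_k,y_l)=\|h_2(u_k)-h_2(u_l)\|_\infty,\qquad\ab\bigl(g(u_k)^{-1}g(u_l)\bigr)=\beta(y_l)-\beta(y_k).
\end{align}
By \eqref{lip}, the vertices $y_k$ and $y_{k+1}$ are equal or adjacent, and $g(u_k)^{-1}g(u_{k+1})$ is a move.
By (Y1) and (G1),
\begin{align}\label{move}
g(u_k)^{-1}g(u_{k+1})=\lambda(y_k,y_{k+1}).
\end{align}
In view of (Y3), it remains to find a long walk with label $1$.

\paragraph{Case 1.}
Suppose that $i\le1$.
Let $u$ and $u'$ be the first and last listed cells.
They are $\{1,3\}$ and $\{1,n-1\}$ if $i=0$, and $\{2,4\}$ and $\{2,n\}$ if $i=1$.
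In both cases, the distances from $u$ to $\{0,2\}$ and from $u'$ to $\{2,n\}$ sum to at most $4$.

By \eqref{lip} and \eqref{bd}, we have $\|h_2(u)-h_2(u')\|_\infty\ge2\Delta-4$, and $g(u)^{-1}g(u')$ is a product of two moves.
By \eqref{state} and \eqref{move}, the vertices $y_k$ form a long walk with label $g(u)^{-1}g(u')$.
This label is $1$ by (Y2) and (G2).

\paragraph{Case 2.}
Suppose that $2\le i\le n-3$.
Let $j$ be the even one of $i,i+1$.
Then $u_0=\{0,j\}$ and $u_n=\{j,n\}$, so $d(y_0,y_n)=\Delta$ by \eqref{bd} and \eqref{state}.

Let $\lambda_1$ and $\lambda_2$ be the labels of the walks $y_0,\dots,y_{i-2}$ and $y_{i+3},\dots,y_n$.
Put $\eta=g(u_{i-2})^{-1}g(u_{i+3})$, which is a product of three moves.
By \eqref{bd} and \eqref{move},
\[
\lambda_1\eta\lambda_2=g(u_0)^{-1}g(u_n)=1.
\]

By \eqref{lip} and \eqref{state}, there is a walk of length at most three from $y_{i-2}$ to $y_{i+3}$.
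Let $\eta'$ be its label.
Joining the three walks gives a long walk with label
\[
\lambda_1\eta'\lambda_2=\lambda_1(\eta'\eta^{-1})\lambda_1^{-1}.
\]
This lies in $N\times N$ by (Y2).
Since $N$ is normal in $\mathbb{F}_0$, so does $\eta'\eta^{-1}$.
The latter is a product of six moves, so it equals $1$ by (G2).
Hence the long walk has label $1$.

\subsubsection{Claim~\ref{cl4}}\label{pf4}

By (Y3), there is a walk $p=y_0,\dots,y_m=q$ with label $1$.
Note that $m\ge\Delta$.
Extend it by $y_t=p$ for $t<0$ and $y_t=q$ for $t>m$.
Let $\gamma_{2t}$ be the label of $y_0,\dots,y_t$ for $0\le t\le m$, and let $\gamma_{2t}=1$ for all other integers $t$.
By (Y1), $\ab\gamma_{2t}=\beta(y_t)$ for all $t$.

Write $\lambda(y_t,y_{t+1})=\sigma_t\tau_t^{-1}$ with $\sigma_t,\tau_t\in\Sigma$, and put
\[
\gamma_{2t+1}=\gamma_{2t}\sigma_t=\gamma_{2t+2}\tau_t,\qquad\theta_{2t}=\kappa(y_t),\qquad\theta_{2t+1}=\tfrac12\bigl(\kappa(y_t)+\kappa(y_{t+1})\bigr).
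\]
Each $\theta_e$ lies in $\{0,\dots,2\Delta\}^Y$, and $\|\theta_e-\theta_{e+1}\|_\infty\le1$.

Let $i=4m+2$ and $n=2i$.
For a cell $u=\{k,l\}$ with $k<l$, let $\delta(u)$ be its distance to the set of border cells, and put
\[
e(u)=k+l-n,\qquad f(u)=\min\{2\Delta,\ 2\Delta+2m-n+(l-k)\}.
\]
Both $\delta(u)$ and $e(u)$ have the parity of $u$.
Each of $\delta,e,f$ changes by at most one along a step.
Since $m\ge\Delta$, we have $f(u)\le0$ whenever $l-k\le i+1$.

Let $g(u)\in G$ be obtained from $\gamma_{e(u)}$ by truncating each component, written as a reduced word, to its first $\delta(u)$ letters.
Shorter words are left unchanged.
Define $h=(h_1,h_2,h_3)$ by
\[
h_1(u)=\ab g(u),\qquad h_2(u)=\max\{\theta_{e(u)},f(u)\},\qquad h_3(u)=\begin{cases}1&\text{if }k\le i<l,\\0&\text{otherwise,}\end{cases}
\]
where the maximum is taken in each coordinate.
Then $h_2(u)\in\{0,\dots,2\Delta\}^Y$.

\paragraph{Verification of (H1).}
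Call a reduced word \emph{alternating} if its exponents are $+1,-1,+1,\dots$ in this order.
Multiplying an alternating word of even length on the right by $s\in S$, or one of odd length by $s^{-1}$, appends or deletes one last letter and gives an alternating word.
By induction from $\gamma_0=1$ in both directions, each component of $\gamma_e$ is alternating and has length of the same parity as $e$.
Moreover, corresponding components of $\gamma_e$ and $\gamma_{e+1}$ differ by one last letter.

Now take a step $(u,v)$.
Corresponding components of $g(u)$ and $g(v)$ are prefixes of one alternating word.
Their lengths differ by at most one, and are even for $u$ and odd for $v$.
The odd one is therefore the even one multiplied on the right by a letter of $S$.
Thus $g(v)\in g(u)\Sigma$, and $h_1(v)-h_1(u)\in\ab(\Sigma)$.

Each coordinate of $h_2$ changes by at most one along the step.
The value of $h_3$ changes exactly when the step is across link $i$.
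This proves (H1).

\paragraph{Verification of (H2).}
Let $u$ be an even cell containing $i$ or $i+1$, and write $e(u)=2t$.
Its difference is at most $i+1$, so $f(u)\le0$ and $h_2(u)=\kappa(y_t)$.

If $0<t<m$, both elements of $u$ lie in $[i,i+2m]$.
Every border cell contains $0$ or $n$, so $\delta(u)\ge i-2m>2m$.
The components of $\gamma_{2t}$ have length at most $2m$, so $g(u)=\gamma_{2t}$.
For other $t$, we have $g(u)=\gamma_{2t}=1$.
In both cases $h_1(u)=\beta(y_t)$, and hence $h(u)\in A$.

\paragraph{Verification of (H3).}
Let $u=\{0,j\}$ and $u'=\{j,n\}$ be border cells.
Since $\delta(u)=\delta(u')=0$, we have $h_1(u)=h_1(u')=0$.
Exactly one of $h_3(u),h_3(u')$ equals $1$.

Since $e(u)<0$, we have $\theta_{e(u)}=\kappa(p)$, so the $q$-coordinate of $h_2(u)$ is $2\Delta$.
The $p$-coordinate of $h_2(u')$ is also $2\Delta$, because $f(u')=2\Delta$ if $j\le2m$, and $\theta_{e(u')}=\kappa(q)$ if $j\ge2m$.

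If $j\le i$, then $f(u)\le0$, so $h_2(u)=\kappa(p)$ has $p$-coordinate $0$.
If $j>i$, then $f(u')\le0$, so $h_2(u')=\kappa(q)$ has $q$-coordinate $0$.
In either case $\|h_2(u)-h_2(u')\|_\infty=2\Delta$, which proves (H3).

\section{Concluding Remarks}\label{conc}

Among rules that do not use a vertex ordering, the third weight marks a sharp boundary.
Without it, Sukegawa's theorem covers every exact rule.
With it, the exact rules cannot be listed by any algorithm, even within the conic class.
Individual rules can still be proved exact, but no sound proof system with mechanically checkable proofs can do so for all of them.

Two restricted classes are not covered by our argument.
The first consists of \emph{monotone} rules, under which a removed constraint stays removed when a left-hand side weight decreases or the right-hand side weight increases.
The three conic rules mentioned in Section~\ref{intro} are monotone, whereas ours are not.
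The second consists of rules for instances whose weights come from a given finite set.
Our counterexamples use weights that depend on the length of the walk in Claim~\ref{cl4}.
We do not know whether exactness is decidable in either class.

\end{document}
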